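# A Short Proof of Strong Convergence for a Proximal Point Method with Two Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo proved that an anchored method of alternating resolvents, for two maximal monotone operators with a common zero in a Hilbert space, converges strongly to the common zero nearest the anchor. The anchoring weights must tend to zero and have infinite total sum, the relaxation and resolvent parameters must stay away from zero, and the errors must satisfy one of fourteen conditions. We give a short, self-contained proof of the full theorem. It rests on one observation: after a change of variable, every ball centered at the desired limit is eventually invariant under the iteration maps. A single error condition covers all fourteen.

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators in a real Hilbert space $H$. We are concerned with the problem

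$$\text{find a point of } F:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$

where $F$ is assumed nonempty. When $A$ and $B$ are normal cones, this is the convex feasibility problem, and the resolvents $J^A_\beta:=(I+\beta A)^{-1}$ and $J^B_\mu:=(I+\mu B)^{-1}$ are projections. Alternating two such projections gives weak convergence to a solution, as Bregman [1] proved, but an example of Hundal [2] shows that convergence in norm can fail.

A remedy going back to Halpern [3] is to pull each iterate slightly toward a fixed anchor $u\in H$. In this spirit, Boikanyo [4] studied the process that starts from any $x_0\in H$ and continues by

$$x_{2n+1}=\alpha_nu+\delta_nx_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\qquad n\ge0, \tag{1.2}$$

$$x_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'\big),\qquad n\ge1. \tag{1.3}$$

Here and throughout, $\alpha_n,\delta_n,\gamma_n,\lambda_n\in[0,1]$, $\alpha_n+\delta_n+\gamma_n=1$, and $e_n,e_n'\in H$ are errors. His hypotheses on the parameters are the following:

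- **(H1)** $\alpha_n\to0$ and $\lambda_n\to0$;
- **(H2)** $\sum_n\alpha_n=\infty$ or $\sum_n\lambda_n=\infty$;
- **(H3)** $\gamma_n\ge\gamma$, $\beta_n\ge\beta$ and $\mu_n\ge\mu$ for some constants $\gamma,\beta,\mu>0$.

Under them, $(x_n)$ converges strongly to the projection $P_Fu$ when there are no errors [4, Theorem 3.1]. The same holds when the errors satisfy one of fourteen conditions taken from [5]; see [4, Theorem 3.2].

The proof in [4], which builds on Wang and Cui [6] among others, first bounds the iterates and derives a recursive inequality for their squared distances to $P_Fu$. It then separates two cases, according to whether these distances eventually decrease, and treats the second by a lemma of Maingé [7]. Other work organizes such arguments into general theorems on strongly nonexpansive sequences of maps [8, 9], or into subsequence criteria for real sequences [10, 11].

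The most economical argument of this kind that we know is due to Sulaver [12, Lemmas 2.1–2.3 and Theorem 3.1]. It concerns a related error-free scheme in which the second map is fixed. It avoids Maingé's lemma, but still needs a bound on the iterates, a recursive inequality for squared distances, and a subsequence criterion.

Our purpose is to prove both theorems of [4] without these three steps. We write a cycle of (1.2), (1.3) as one map $\Phi_n$ with Lipschitz constant $1-t_n$, where $\sum_n t_n=\infty$. We then show that each ball centered at $P_Fu$ is mapped into itself by $\Phi_n$ for all large $n$. From then on, each exact cycle reduces the distance to the ball by a factor of at most $1-t_n$, and convergence follows. The only outside facts used are Minty's theorem, the elementary properties of projections, and the weak sequential compactness of closed balls.

Several ingredients have precedents. Attention to the steps at which a distance increases is Maingé's idea [7], and Barros et al. [13, Lemma 3.1] examine the steps at which a real sequence crosses a fixed level. The inequality that ends our invariance proof is familiar from proofs of Browder's theorem on approximating curves [14]. The change of variable is the known passage between the regularized and Halpern forms of the proximal point algorithm [15]. What we contribute is the use of invariant balls in place of an analysis of the orbit. We have not seen this in the earlier proofs.

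## 2. Preliminary Results

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. An operator $A:D(A)\subset H\to2^H$ with graph $G(A)$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in G(A)$. It is *maximal monotone* if, moreover, it has no proper monotone extension.

By Minty's theorem [16], if $A$ is maximal monotone and $c>0$, then $J=J^A_c$ is a single-valued map defined on all of $H$. It fixes every zero of $A$, and $(x-Jx)/c\in A(Jx)$ for all $x$. By monotonicity, $Jx-Jy$ and $(x-Jx)-(y-Jy)$ have a nonnegative inner product. Their sum is $x-y$, so

$$\|Jx-Jy\|^2\le\|x-y\|^2-\|(x-Jx)-(y-Jy)\|^2. \tag{2.1}$$

In particular, $J$ is nonexpansive. We include the proof of the following standard fact.

**Lemma 2.1.** *Let $A$ be maximal monotone. Then $A^{-1}(0)$ is closed and convex. If $a_n\rightharpoonup q$, $g_n\in Aa_n$ and $g_n\to0$, then $0\in Aq$.*

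*Proof.* By maximal monotonicity, $0\in Aq$ if and only if $\langle x-q,y\rangle\ge0$ for every $(x,y)\in G(A)$. This gives the first assertion. For the second, pass to the limit in $\langle x-a_n,y-g_n\rangle\ge0$. □

Thus, when $F\ne\emptyset$, it has a unique point $p=P_Fu$ nearest to $u$, and

$$\langle u-p,q-p\rangle\le0\qquad\text{for all }q\in F. \tag{2.2}$$

The next lemma is the heart of the paper. For a point to leave a ball about $p$ at a late step, the resolvents must barely move it and the anchor must pull it outward. In the weak limit, the first requirement produces a point of $F$, and the second makes that point violate (2.2).

**Lemma 2.2 (invariant balls).** *Let $A,B$ be maximal monotone with $F\neq\emptyset$, let $u\in H$, and put $p=P_Fu$. Suppose that $t_n\in[0,1]$, $t_n\to0$, $\theta_n\in[\gamma,1]$, $\beta_n\ge\beta$ and $\mu_n\ge\mu$, where $\gamma,\beta,\mu>0$. Define*

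$$T_n:=\big((1-\theta_n)I+\theta_nJ^A_{\beta_n}\big)J^B_{\mu_n},\qquad \Phi_nx:=t_nu+(1-t_n)T_nx. \tag{2.3}$$

*Fix $r>0$ and let $K_r:=\{x\in H:\|x-p\|\le r\}$. Then, for all sufficiently large $n$, we have $\Phi_n(K_r)\subset K_r$, and consequently*

$$\operatorname{dist}(\Phi_nx,K_r)\le(1-t_n)\operatorname{dist}(x,K_r)\qquad\text{for all }x\in H. \tag{2.4}$$

*Proof.* Replacing $A,B,u$ by $A(\cdot+p),B(\cdot+p),u-p$, we may assume that $p=0$. Suppose that the inclusion fails for infinitely many $n$. From now on consider only those $n$, and choose $v_n$ with $\|v_n\|\le r<\|\Phi_nv_n\|$. Put

$$b_n:=J^B_{\mu_n}v_n,\qquad a_n:=J^A_{\beta_n}b_n,\qquad y_n:=(1-\theta_n)b_n+\theta_na_n,\qquad z_n:=t_nu+(1-t_n)y_n,$$

so that $z_n=\Phi_nv_n$. Convexity of $\|\cdot\|^2$ and two applications of (2.1) with $y=0$ give

$$\begin{aligned}\|y_n\|^2&\le(1-\theta_n)\|b_n\|^2+\theta_n\|a_n\|^2\\&\le\|b_n\|^2-\gamma\|b_n-a_n\|^2\\&\le r^2-\|v_n-b_n\|^2-\gamma\|b_n-a_n\|^2.\end{aligned} \tag{2.5}$$

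Hence $\|y_n\|\le r<\|z_n\|$, while $z_n-y_n=t_n(u-y_n)\to0$. It follows that $\|y_n\|\to r$, and (2.5) forces $v_n-b_n\to0$ and $b_n-a_n\to0$. Along a subsequence, $a_n,b_n,y_n,z_n$ therefore have a common weak limit $q$. The vectors

$$\frac{b_n-a_n}{\beta_n}\in Aa_n,\qquad\frac{v_n-b_n}{\mu_n}\in Bb_n$$

tend to zero, so $q\in F$ by Lemma 2.1.

On the other hand, $\|z_n\|^2$ is the convex combination

$$\|z_n\|^2=t_n\langle u,z_n\rangle+(1-t_n)\langle y_n,z_n\rangle,$$

and $\langle y_n,z_n\rangle\le r\|z_n\|<\|z_n\|^2$. So $\langle u,z_n\rangle\ge\|z_n\|^2>r^2$. In the limit, $\langle u,q\rangle\ge r^2>0$, which contradicts (2.2). This proves the inclusion for all large $n$.

For such $n$, let $x'$ be the point of $K_r$ nearest to $x$. Then $\Phi_nx'\in K_r$, and $\|\Phi_nx-\Phi_nx'\|\le(1-t_n)\|x-x'\|$ because $T_n$ is nonexpansive. This gives (2.4). □

Our last lemma is needed only when errors are present. It is a variant of a lemma of Xu [17, Lemma 2.5] that admits the neighboring weights $t_{n\pm1}$.

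**Lemma 2.3.** *Let $t_n\in[0,1]$ satisfy $t_n\to0$ and $\sum_nt_n=\infty$. Let $d_n,\sigma_n,\eta_n\ge0$ satisfy $\sum_n\sigma_n<\infty$, $\eta_n\to0$ and, for all large $n$,*

$$d_{n+1}\le(1-t_n)d_n+\sigma_n+\eta_n(t_{n-1}+t_n+t_{n+1}). \tag{2.6}$$

*Then $d_n\to0$.*

*Proof.* Fix $\varepsilon>0$ and put $D_n:=d_n+\varepsilon(t_{n-1}-t_n)+\sum_{k\ge n}\sigma_k$, so that $D_n-d_n\to0$. Choose $N$ such that (2.6), $\eta_n\le\varepsilon$ and $D_n-d_n\le\varepsilon$ hold for $n\ge N$. For these $n$,

$$D_{n+1}\le D_n-t_nd_n+3\varepsilon t_n\le(1-t_n)D_n+4\varepsilon t_n.$$

Hence $D_{n+1}-4\varepsilon\le(D_N-4\varepsilon)\prod_{k=N}^n(1-t_k)$. The product tends to zero, so $\limsup_nd_n\le4\varepsilon$. As $\varepsilon$ is arbitrary, $d_n\to0$. □

## 3. Main Results

We treat the exact process first.

**Theorem 3.1** (Boikanyo [4, Theorem 3.1]). *Let $A$ and $B$ be maximal monotone operators in $H$ with $F\ne\emptyset$, and let $x_0,u\in H$. If (H1)–(H3) hold, then the sequence $(x_n)$ defined by (1.2), (1.3) with $e_n=e_n'=0$ converges strongly to $p=P_Fu$.*

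*Proof.* Since $1-\alpha_n\ge\gamma_n\ge\gamma>0$, we may set

$$\theta_n:=\frac{\gamma_n}{1-\alpha_n}\in[\gamma,1],\qquad t_n:=1-(1-\alpha_n)(1-\lambda_{n+1})\in[0,1].$$

Then

$$\max\{\alpha_n,\lambda_{n+1}\}\le t_n\le\alpha_n+\lambda_{n+1}, \tag{3.1}$$

so $t_n\to0$ and $\sum_nt_n=\infty$. Define $T_n$ and $\Phi_n$ by (2.3).

We keep the error terms in the following identities for later use. For $n\ge1$, let $w_n:=\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'$. Equations (1.2), (1.3) read

$$x_{2n}=J^B_{\mu_n}w_n,\qquad x_{2n+1}=\alpha_nu+(1-\alpha_n)T_nw_n+e_n, \tag{3.2}$$

and substitution into the definition of $w_{n+1}$ gives

$$w_{n+1}=\Phi_nw_n+(1-\lambda_{n+1})e_n+e_{n+1}'. \tag{3.3}$$

Fix $r>0$. As the errors vanish, Lemma 2.2 provides $N$ such that, for $n\ge N$,

$$\operatorname{dist}(w_{n+1},K_r)\le\operatorname{dist}(w_N,K_r)\prod_{k=N}^n(1-t_k)\longrightarrow0.$$

Thus $\limsup_n\|w_n-p\|\le r$ for every $r>0$, that is, $w_n\to p$. The maps $J^B_{\mu_n}$ and $T_n$ are nonexpansive and fix $p$, and $\alpha_n\to0$. Therefore (3.2) gives $x_n\to p$. □

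We turn to the inexact process. Each of the fourteen conditions (a)–(n) of [4, Theorem 3.2] pairs one of the assumptions

$$\sum_n\|e_n\|<\infty,\qquad\|e_n\|=o(\lambda_n),\qquad\|e_n\|=o(\alpha_n),\qquad\|e_n\|=o(\lambda_{n+1}) \tag{3.4}$$

with one of the assumptions

$$\sum_n\|e_n'\|<\infty,\qquad\|e_n'\|=o(\alpha_{n-1}),\qquad\|e_n'\|=o(\lambda_n),\qquad\|e_n'\|=o(\alpha_n). \tag{3.5}$$

All sixteen such pairs imply condition (3.6) below: replace $n$ by $n+1$ in (3.5) and add the two bounds. The next theorem therefore contains [4, Theorem 3.2].

**Theorem 3.2.** *Let $A$ and $B$ be maximal monotone operators in $H$ with $F\ne\emptyset$, let $x_0,u\in H$, and assume (H1)–(H3). Suppose that, for all large $n$,*

$$\|e_n\|+\|e_{n+1}'\|\le\sigma_n+\eta_n(\lambda_n+\alpha_n+\lambda_{n+1}+\alpha_{n+1}), \tag{3.6}$$

*where $\sigma_n,\eta_n\ge0$, $\sum_n\sigma_n<\infty$ and $\eta_n\to0$. Then the sequence $(x_n)$ defined by (1.2), (1.3) converges strongly to $p=P_Fu$.*

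*Proof.* Keep the notation of the preceding proof. Fix $r>0$ and put $d_n:=\operatorname{dist}(w_n,K_r)$. For all large $n$,

$$\begin{aligned}d_{n+1}&\le(1-t_n)d_n+\|e_n\|+\|e_{n+1}'\|\\&\le(1-t_n)d_n+\sigma_n+2\eta_n(t_{n-1}+t_n+t_{n+1}).\end{aligned}$$

The first inequality comes from (3.3) and (2.4), and the second from (3.6) and (3.1). Lemma 2.3 gives $d_n\to0$. Since $r$ is arbitrary, $w_n\to p$. Finally, $e_n\to0$ by (3.6), so (3.2) gives $x_n\to p$ as before. □

The two one-operator results of [4] follow because every resolvent of the zero operator is the identity. The first concerns the contraction proximal point method of Yao and Noor [18]. It is Theorem 3.2 with $B=0$, $\mu_n=1$, $\lambda_n=0$, $e_n'=0$ and $y_n=x_{2n}$.

**Corollary 3.3** ([4, Corollary 3.3]). *Let $A$ be maximal monotone with $S:=A^{-1}(0)\neq\emptyset$. Given $y_0,u\in H$, define*

$$y_{n+1}=\alpha_nu+\delta_ny_n+\gamma_nJ^A_{\beta_n}y_n+e_n,\qquad n\ge0,$$

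*where $\alpha_n,\delta_n,\gamma_n\in[0,1]$ have sum $1$. Suppose that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\inf_n\gamma_n>0$ and $\inf_n\beta_n>0$. If $\sum_n\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$, then $y_n\to P_Su$.*

The second concerns the regularization method of Xu [19]. It is Theorem 3.2 with $A=0$, $\beta_n=\gamma_n=1$, $\alpha_n=\delta_n=0$, $e_n=0$ and $y_n=x_{2n}$.

**Corollary 3.4** ([4, Corollary 3.5]). *Let $B$ be maximal monotone with $S:=B^{-1}(0)\ne\emptyset$. Given $y_0,u\in H$, define*

$$y_n=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)y_{n-1}+e_n'\big),\qquad n\ge1.$$

*Suppose that $\lambda_n\in[0,1]$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$ and $\inf_n\mu_n>0$. If $\sum_n\|e_n'\|<\infty$ or $\|e_n'\|=o(\lambda_n)$, then $y_n\to P_Su$.*

*Remark 3.5.* The steps listed in the introduction disappear for two reasons. First, weak compactness is applied inside a fixed ball, so the iterates need no preliminary bound. Second, (2.4) holds at every large index and has no remainder term, so no indices have to be selected from the orbit and no cases distinguished.

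The passage from invariance to (2.4) uses nonexpansiveness of $T_n$ between arbitrary points, which resolvents always provide. The arguments of [12, 13] also cover certain maps that are only quasi-nonexpansive, and we make no claim about that setting.
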